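# Robust Bayesian Change-Point Detection for Gaussian Data: Second-Order Optimality and a Square-Root Price of Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential change-point detection when the mean and covariance matrix of Gaussian observations are uncertain both before and after the change. The uncertainty sets are arbitrary disjoint compact sets of nondegenerate Gaussian laws in a fixed dimension, with no stochastic ordering assumed. We determine the minimax delay up to a term that stays bounded as the false-alarm level $e^{-b}$ tends to zero, and we attain it with a procedure built from one convex program. This holds for the Bayesian criterion with a geometric prior. It also holds for the criteria of Pollak and Lorden under the optional-horizon strengthening of the average run length constraint. The minimax delay exceeds that of the closest pair of laws by $c\sqrt b+o(\sqrt b)$, where $c\ge0$ is proportional to a Gaussian width. For convex sets the excess is bounded if, at every closest pair, the variance in each direction falls by a factor less than two. The factor two is sharp: beyond it, every order $b^a$ with $0<a\le1/2$ occurs.

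## I. Introduction

A monitoring system should raise an alarm soon after the distribution of its data changes, and rarely before. When both distributions are known, the optimal procedures are classical [2]–[5]. In multi-sensor applications, the mean and covariance matrix are usually known only to lie in given sets.

Following Huber [6], robust detection looks for a pair of least favorable distributions (LFDs) and treats it as the truth. Unnikrishnan, Veeravalli and Meyn [7] justified this under joint stochastic boundedness, with a known pre-change law in the Bayesian case. Molloy and Ford [8] obtained first-order optimality under a weaker condition. Cao and Xie [1] used the convex programs of [9] to build CUSUM procedures for convex sets of Gaussian parameters. They proved upper bounds on the delay and left the Bayesian and Pollak formulations for future work.

This leaves open how much delay the uncertainty really costs. Consider a change from

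$$\mathcal N(0,\,2I_d+A),\qquad A\succeq0,\quad \operatorname{Tr}A=1,$$

to $\mathcal N(0,I_d)$, with $d\ge2$. The pre-change parameter set is convex, yet every rank-one $A$ gives a law closest to the post-change law. A procedure must rule out all of them, so it waits for the slowest of a continuum of likelihood ratios. No single pair accounts for this wait.

In this paper, we solve the robust problem up to a bounded additive error, which is called second-order optimality. The result covers all disjoint compact Gaussian uncertainty sets in a fixed dimension, under the false-alarm constraints of Section II. The minimax delay is essentially the first sample size at which the Kullback–Leibler (KL) divergence between the *convex hulls* of the two families of product laws, plus a term from the prior, reaches $b$ (Theorems 1 and 2). We then compute the price of uncertainty (Theorem 3) and find the variance ratio at which it can become unbounded for convex sets (Theorem 4).

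To our knowledge, earlier optimality results for general composite pre-change classes are first order, with error $o(b)$ [8], [10]–[12]. The finer results of [13], [14] concern a composite alternative and a specified null. Square-root terms given by Gaussian maxima are known for sequential tests of finitely many simple hypotheses [15].

Our convex program is the joint information projection of Grünwald, de Heide and Koolen [16]; see [17] for exponential families. Its solution gives a likelihood ratio that is guaranteed valid at one sample size only, and a direct union bound over sample sizes would lose a term of order $\log b$. The new steps are to make that solution sequential at bounded cost and to prove a matching lower bound.

## II. Formulation

### A. General setup

Write $\theta=(\mu,\Theta)$, with $\Theta\succ0$, for the law $\mathcal N(\mu,\Theta)$ on $\mathbb R^d$, and $p_\theta$ for its density. Let $\mathcal P_0,\mathcal P_1$ be nonempty disjoint compact sets of such parameters.

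The observations $\xi_1,\xi_2,\ldots$ are independent. Under $\mathbb P_\theta$ they all have parameter $\theta$. Under $\mathbb P_k=\mathbb P_k^{\theta_0,\theta_1}$ they have parameter $\theta_0\in\mathcal P_0$ before time $k$ and $\theta_1\in\mathcal P_1$ from time $k$ on. A procedure is a stopping time $T\ge1$. Independent randomization is allowed and is included in $\mathcal F_0$.

*Bayesian formulation.* The change occurs at time $k\ge1$ with probability $\rho(1-\rho)^{k-1}$, for a fixed $\rho\in(0,1)$. The probability of false alarm must satisfy

$$\mathbb E_{\theta_0}(1-\rho)^T\le\alpha\qquad\text{for all }\theta_0\in\mathcal P_0. \tag{1}$$

The delay is $\sum_k\rho(1-\rho)^{k-1}\mathbb E_k(T-k+1)^+$. Here we put $b=\log(1/\alpha)$ and $\lambda=-\log(1-\rho)$.

*Pollak's and Lorden's formulations.* The delays are, respectively, $\sup_k\mathbb E_k[T-k+1\mid T\ge k]$ and

$$\mathrm{WDD}(T)=\sup_k\operatorname{ess\,sup}\,\mathbb E_k[(T-k+1)^+\mid\mathcal F_{k-1}].$$

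We impose the optional-horizon constraint of [18]:

$$\mathbb P_{\theta_0}(T\le\sigma)\le\mathbb E_{\theta_0}[\sigma]/\gamma\qquad\text{for all }\theta_0\in\mathcal P_0\text{ and all stopping times }\sigma. \tag{2}$$

Here we put $b=\log\gamma$ and $\lambda=0$. Taking $\sigma=T$ shows that the average run length (ARL) is at least $\gamma$. The classical CUSUM with threshold $\log\gamma$ satisfies (2) for its pre-change law. Remark 3 explains why we do not use the ARL alone.

In each of the three formulations, let $V(b)$ be the infimum, over procedures meeting the constraint, of the worst delay over $\mathcal P_0\times\mathcal P_1$. All asymptotics are as $b\to\infty$, and constants may depend on $d$, $\rho$ and the two sets.

### B. Gaussian notation

The statistic $s(\xi)=(\xi,\xi\xi^T)$ lies in a Euclidean space of dimension $r=d(d+3)/2$. We have $\log p_\theta(\xi)=\ell_\theta(s(\xi))$, where $\ell_\theta$ is affine with gradient $\eta_\theta=(\Theta^{-1}\mu,-\frac12\Theta^{-1})$. With $m_\theta=\mathbb E_\theta s(\xi_1)$,

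$$\ell_\theta(x)-\ell_{\theta'}(x)=\mathrm{KL}(\theta\|\theta')+\langle\eta_\theta-\eta_{\theta'},x-m_\theta\rangle. \tag{3}$$

The map $\theta\mapsto m_\theta$ is a diffeomorphism onto an open set $\mathcal X$. Denote its inverse by $\theta(x)=(\mu(x),\Theta(x))$, and let $K(x,\theta)=\mathrm{KL}(\theta(x)\|\theta)$. Put $X_t=t^{-1}\sum_{i\le t}s(\xi_i)$ and, under $\mathbb P_\theta$, $Z_t=t(X_t-m_\theta)$. Finally, let

$$I_*=\min_{\mathcal P_0\times\mathcal P_1}\mathrm{KL}(\theta_1\|\theta_0)>0,\qquad J=I_*+\lambda,\qquad \Delta(\theta_0,\theta_1)=\mathrm{KL}(\theta_1\|\theta_0)-I_*.$$

A pair with $\Delta=0$ is called *closest*.

## III. Main results

### A. A robust procedure with bounded excess delay

For a prior $\pi$, let $P_\pi^n$ be the law of $n$ observations that share one parameter drawn from $\pi$. Its density is $p_\pi^n=\int e^{n\ell_\theta(X_n)}\pi(d\theta)$. Consider

$$D_n=\min_{\pi_0\text{ on }\mathcal P_0,\ \pi_1\text{ on }\mathcal P_1}\mathrm{KL}(P_{\pi_1}^n\|P_{\pi_0}^n). \tag{4}$$

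This is a convex program in the two priors. Its minimum is attained, by weak compactness and lower semicontinuity. From a solution $(\pi_0^*,\pi_1^*)$, form the detector

$$\phi_n(x)=\frac1n\log\frac{\int e^{n\ell_\theta(x)}\pi_1^*(d\theta)}{\int e^{n\ell_\theta(x)}\pi_0^*(d\theta)}. \tag{5}$$

Define

$$N(b)=\min\{n\ge1:D_n+\lambda n\ge b\}.$$

Take $n=N(b)$, $w=\lfloor n^{3/4}\rfloor$ and $\mathcal T=\{n-w,\ldots,n+w\}$. Fix a compact neighborhood $U\subset\mathcal X$ of $\{m_\theta:\theta\in\mathcal P_1\}$ on which $K(x,\theta_0)\ge I_*/2$ for all $\theta_0\in\mathcal P_0$. Let $X_{k:t}$ be the average of $s(\xi_k),\ldots,s(\xi_t)$. Our procedure is window-limited, as in [20]:

$$T^*=\inf\Big\{t:\ \exists k\ge1\text{ with }t-k+1\in\mathcal T,\ X_{k:t}\in U,\ (t-k+1)\big(\phi_n(X_{k:t})+\lambda\big)\ge b+B\Big\}.$$

**Theorem 1 (False alarm).** *There is a constant $B$ such that, for all large $b$, $T^*$ satisfies (1) in the Bayesian formulation and (2) in the other two.*

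**Theorem 2 (Minimax delay).** *With this $B$, $\mathrm{WDD}(T^*)\le N(b)+O(1)$ uniformly over $\mathcal P_0\times\mathcal P_1$. In each of the three formulations of Section II,*

$$V(b)=N(b)+O(1).$$

*In particular, $T^*$ is minimax up to a bounded additive term.*

### B. The price of uncertainty

If the sets are replaced by one closest pair, then $D_n=nI_*$ and the optimal delay is $b/J+O(1)$. We therefore call $V(b)-b/J$ the price of uncertainty. Put $R_n=nI_*-D_n\ge0$. The definition of $N=N(b)$ gives

$$R_N\le JN-b<R_{N-1}+J, \tag{6}$$

so the price is governed by $R_n$.

**Lemma 1.** *We have $R_n=\sup_{\theta_1\in\mathcal P_1}\omega_n(\theta_1)+O(\log n)$, where*

$$\omega_n(\theta_1)=\mathbb E_{\theta_1}\max_{\theta_0\in\mathcal P_0}\big[\langle\eta_{\theta_0},Z_n\rangle-n\Delta(\theta_0,\theta_1)\big].$$

*In particular, $R_n=O(\sqrt n)$ and $N(b)=b/J+O(\sqrt b)$.*

Let $G_\theta$ be a centered Gaussian vector with the covariance of $s(\xi_1)$ under $\mathbb P_\theta$. Define the Gaussian width

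$$W=\sup_{\theta_1}\ \mathbb E\max_{\theta_0:\,\Delta(\theta_0,\theta_1)=0}\langle\eta_{\theta_0},G_{\theta_1}\rangle,$$

where $\theta_1$ ranges over the post-change members of closest pairs.

**Theorem 3 (Square-root law).** *In each of the three formulations,*

$$V(b)=\frac bJ+\frac{W}{J^{3/2}}\sqrt b+o(\sqrt b).$$

*Moreover, $W>0$ if and only if some $\theta_1$ belongs to two different closest pairs.*

We now take the sets to be convex in $(\mu,\Theta)$, as in [1].

**Theorem 4 (Convex sets).** *The following hold in each of the three formulations.*

*(a) Let $\mathcal P_0$ and $\mathcal P_1$ be convex. Suppose that every closest pair satisfies $\Theta_0\prec2\Theta_1$, or that all members of $\mathcal P_0$ have the same covariance matrix. Then $V(b)=b/J+O(1)$.*

*(b) For every $\beta>0$ and $a\in(0,1/2]$, there are compact convex sets with $d=2$, and with $\Theta_0\preceq(2+\beta)\Theta_1$ for all pairs, such that $V(b)-b/J$ is of exact order $b^a$.*

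**Remark 1.** The procedures of [1] add up a fixed score $\varphi(\xi_i)$ with $\mathbb E_{\theta_0}e^\varphi\le1$ on $\mathcal P_0$. We have the variational inequality

$$\mathrm{KL}(Q\|P)\ge\mathbb E_QF-\log\mathbb E_Pe^F. \tag{7}$$

Taking $F=\sum_{i\le n}\varphi(\xi_i)$ shows that the worst post-change drift of such a score is at most $D_n/n$, for every $n$. Hence, when the price is unbounded, no such score reaches even the first-order drift $I_*$.

**Remark 2.** If $\mathcal P_0$ is a single point and $\mathcal P_1$ is convex, then $D_n\ge(n-1)I_*$ for all $n$ and $d$. Uncertainty then raises $N(b)$ by at most one observation.

**Remark 3.** Problem (3) of [1] minimizes WDD under the ARL constraint alone. Our upper bound applies to it, but our lower bound does not. Under the assumptions of Theorem 4(a), its value is $b/I_*+O(1)$, because this is already the optimal delay for one closest pair [24, Ch. 8].

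For general compact sets, its value is at most $b/I_*+O(\log b)$. The reason is that a procedure can meet an ARL constraint by guessing $\theta_0$ and controlling false alarms only when the guess is right, a device used in [19]. So when $W>0$, the ARL constraint and (2) give different terms of order $\sqrt b$.

## IV. Examples

These two examples prove Theorem 4(b). In both, all means are zero and the post-change covariance is $I_d$. If $\Theta_0$ has eigenvalues $y_i$, then

$$\mathrm{KL}(\theta_1\|\theta_0)=\sum_if(y_i),\qquad f(y)=\tfrac12(y^{-1}-1+\log y).$$

On $[2,\infty)$, the function $f$ has positive derivative and is strictly concave.

### A. A spike of unknown direction

Let $d\ge2$, and let the pre-change covariances be $2I_d+\beta A$ with $A\succeq0$ and $\operatorname{Tr}A=1$. By strict concavity, the closest ones are exactly those with $A=vv^T$ and $|v|=1$. For these,

$$-\tfrac12\Theta_0^{-1}=-\tfrac14I_d+\frac{\beta}{4(2+\beta)}vv^T.$$

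Hence

$$W=\frac{\beta}{4(2+\beta)}\,\mathbb E\lambda_{\max}(G)>0.$$

Here $G$ is a symmetric Gaussian matrix with independent entries on and above the diagonal, of variance 2 on it and 1 off it. For $d=2$ the expectation is $\sqrt{\pi/2}$. Theorem 3 gives the exponent $a=1/2$.

### B. A unique closest pair with an unbounded price

Let $d=2$, $q>2$ and $y_*=2+\beta/2$. Take the matrices $\operatorname{diag}(y_1,y_2)$ with $y\in[2,2+\beta]^2$ and

$$f(y_1)+f(y_2)-|y_1-y_2|^q\ge2f(y_*).$$

The left side is concave, so the set is convex. Its only closest point is $(y_*,y_*)$, and on the set

$$|y-(y_*,y_*)|\le C(\Delta+|y_1-y_2|)\le C'\Delta^{1/q}.$$

Since $\mathbb EZ_n=0$, it follows that

$$\omega_n\le\mathbb E\sup_{u\ge0}\big(C|Z_n|u^{1/q}-nu\big)=O(n^a),\qquad a=\frac{q-2}{2q-2}.$$

For small $v>0$, the set contains two points with $y_1-y_2=\pm v$ and $\Delta=v^q$. Restricting the maximum to these gives $\omega_n\ge cv\sqrt n-nv^q$. Taking $v$ to be a small multiple of $n^{-1/(2q-2)}$ gives $\omega_n\ge c'n^a$.

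By Lemma 1, (6) and Theorem 2, the price is of exact order $b^a$. As $q$ varies, $a$ covers $(0,1/2)$.

## V. Conclusions and future work

For compact Gaussian uncertainty sets, under (1) or (2), the convex program (4) gives the minimax delay and a procedure attaining it, both up to a bounded term. Its solution is a pair of priors. The delay of a single closest pair can be too optimistic by a term of order $\sqrt b$.

Our constants, including $B$, are not explicit and are not uniform in $d$. The program (4) is infinite-dimensional, and we make no claim about solving it quickly in high dimension. It remains to identify the bounded term and to treat other exponential families.

## Appendix

Throughout, $b$ and $n$ are large, and $w$ and $\mathcal T$ are defined from $n$ as in Section III. Constants $c,C>0$ are uniform over the parameters, the priors and the procedure. We use the standard moment bounds

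$$\mathbb E_\theta\max_{j\le t}|Z_j|^k\le C_kt^{k/2},\qquad\theta\in\mathcal P_0\cup\mathcal P_1,\quad k\ge1. \tag{8}$$

Let $L=\max|\eta_{\theta_1}-\eta_{\theta_0}|$ over $\mathcal P_0\times\mathcal P_1$. Every function of the form (5) is $L$-Lipschitz, whatever the priors, because its gradient is an average of vectors $\eta_{\theta_1}-\eta_{\theta_0}$. The function $M_1-M_0$, where $M_i(x)=\max_{\theta\in\mathcal P_i}\ell_\theta(x)$, is also $L$-Lipschitz.

Let $\nu_i$ be uniform on a $1/n$-net of $\mathcal P_i$ with at most $Cn^r$ points. On $\mathcal P_i$ we have $|\ell_\theta(x)-\ell_{\theta'}(x)|\le C|\theta-\theta'|(1+|x|)$. Hence every prior $\pi\ge\nu_i/2$ on $\mathcal P_i$ satisfies

$$-C(\log n+|x|)\le\log\int e^{t\ell_\theta(x)}\pi(d\theta)-tM_i(x)\le0,\qquad0\le t\le2n. \tag{9}$$

### A. Preliminary lemmas

*Proof of Lemma 1.* By (3),

$$n\,\mathbb E_{\theta_1}[\ell_{\theta_1}(X_n)-M_0(X_n)]=nI_*-\omega_n(\theta_1).$$

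In (4), take $\pi_0=\nu_0$ and let $\pi_1$ be the point mass at $\theta_1$. Then (9) gives $D_n\le nI_*-\omega_n(\theta_1)+C\log n$.

Conversely, for any priors, nonnegativity of $\mathrm{KL}(P^n_{\pi_1}\|P^n_{\nu_1})$ and (9) give

$$\mathrm{KL}(P^n_{\pi_1}\|P^n_{\pi_0})\ge\int\mathbb E_{\theta_1}\log\frac{p^n_{\nu_1}}{p^n_{\pi_0}}\,d\pi_1\ge\int n\,\mathbb E_{\theta_1}[M_1(X_n)-M_0(X_n)]\,d\pi_1-C\log n.$$

Since $M_1\ge\ell_{\theta_1}$, the first claim follows. The other claims follow from $\omega_n\le C\,\mathbb E|Z_n|$ and (6). ∎

The next lemma is known [16]. We include its short proof.

**Lemma 2.** *For all $\theta_0\in\mathcal P_0$ and $\theta_1\in\mathcal P_1$,*

$$\mathbb E_{\theta_0}e^{n\phi_n(X_n)}\le1,\qquad n\,\mathbb E_{\theta_1}\phi_n(X_n)\ge D_n.$$

*Proof.* Put $Q=P^n_{\pi_1^*}$, $P=P^n_{\pi_0^*}$ and $S=p^n_{\theta_0}/p^n_{\pi_0^*}$. Moving a fraction $\epsilon$ of $\pi_0^*$ to $\theta_0$ cannot decrease the objective, so $\mathbb E_Q\log(1+\epsilon(S-1))\le0$. Dividing by $\epsilon$ and applying Fatou's lemma gives $\mathbb E_QS\le1$. This is the first claim.

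If $Q$ minimizes $\mathrm{KL}(\cdot\|P)$ over a convex set, then $\mathrm{KL}(Q'\|P)\ge\mathrm{KL}(Q'\|Q)+\mathrm{KL}(Q\|P)$ for every $Q'$ in that set [23]. Take $Q'=P^n_{\theta_1}$. All three terms are finite, and the second claim follows. ∎

**Lemma 3.** *For $t>d$, the density of $X_t$ under $\mathbb P_\theta$ is $c_te^{-tK(x,\theta)}h(x)$ on $\mathcal X$. Here $h(x)=\det\Theta(x)^{-(d+2)/2}$, and $c_t\asymp t^{r/2}$ does not depend on $\theta$. For $t\in\mathcal T$ and any Borel set $A$,*

$$|\mathbb P_\theta(X_t\in A)-\mathbb P_\theta(X_n\in A)|\le C\,\frac{|t-n|}n\sqrt{\mathbb P_\theta(X_n\in A)\,\mathbb P_\theta(X_n\notin A)}. \tag{10}$$

*Proof.* The sample mean $\mu(X_t)$ is $\mathcal N(\mu,\Theta/t)$. It is independent of $\Theta(X_t)$, which is Wishart with $t-1$ degrees of freedom and scale $\Theta/t$. The change of variables to $x$ has Jacobian one. Multiplying the two densities gives the stated form, an exact case of the formula in [22], with

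$$c_t=\mathrm{const}\cdot\Big(\frac t{2e}\Big)^{td/2}\Big/\prod_{j=1}^d\Gamma\Big(\frac{t-j}2\Big).$$

The standard expansions of the digamma and trigamma functions give $(\log c_t)'=r/(2t)+O(t^{-2})$ and $(\log c_t)''=O(t^{-2})$. Thus $c_t\asymp t^{r/2}$. The $\chi^2$ divergence of the law of $X_t$ from that of $X_n$ equals

$$\frac{c_t^2}{c_nc_{2t-n}}-1\le C\,\frac{(t-n)^2}{n^2}.$$

The difference in (10) is the covariance, under the law of $X_n$, of the density ratio and $\mathbf 1_A$. The Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma replaces nonlinear renewal theory. It needs no differentiability, which matters because $M_0$ can have corners.

**Lemma 4.** *Fix $B'\ge0$. Let $\psi$ be $L$-Lipschitz, $\theta\in\mathcal P_1$ and $J/2\le u/n\le2J$. Put*

$$S(u)=\#\{t\in\mathcal T:t\psi(X_t)<u\}.$$

*If $n\,\mathbb E_\theta\psi(X_n)\ge u-B'$, then $\mathbb E_\theta S(u)\le w+C$. If $n\,\mathbb E_\theta\psi(X_n)\le u+B'$, then $\mathbb E_\theta S(u)\ge w-C$. Here $C$ may depend on $B'$.*

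*Proof.* Adding a constant to $\psi$ changes $S(u)$ monotonically. It therefore suffices to prove $\mathbb E_\theta S(u)=w+O(1)$ when $v=\psi(X_n)-u/n$ satisfies $|\mathbb Ev|\le B'/n$. In that case (8) gives $\mathbb E|v|^k\le C_kn^{-k/2}$.

Let $A_t=\{x:t\psi(x)<u\}$. For $t>n$ the event $X_n\in A_t$ forces $|v|\ge c|t-n|/n$, and for $t<n$ its complement does. By the sixth moment bound and (10),

$$\sum_{t\in\mathcal T}|\mathbb P_\theta(X_t\in A_t)-\mathbb P_\theta(X_n\in A_t)|\le C\sum_{j\ge1}\frac jn\min\{1,n^{3/2}j^{-3}\}\le C.$$

It remains to count the $t\in\mathcal T$ with $t\psi(X_n)<u$. The event $|v|\le n^{-1/3}$ has probability $1-O(n^{-2})$. On it,

$$u/\psi(X_n)=n-n^2v/u+O(nv^2),$$

which lies between $n-w$ and $n+w$. The count is then $w-n^2v/u+O(1+nv^2)$. The complementary event contributes $o(1)$ to each expectation, so the expected count is $w+O(1)$. ∎

### B. Proof of Theorem 1

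Let $n=N(b)$, $u=b+B$ and $\psi=\phi_n+\lambda$. Define

$$\tau=\min\{t\in\mathcal T:X_t\in U,\ t\psi(X_t)\ge u\},\qquad\min\emptyset=\infty.$$

As in [3], let $\tau_k$ be $\tau$ applied to $\xi_k,\xi_{k+1},\ldots$. Then $T^*=\min_k(k-1+\tau_k)$. We claim that, with $C_0$ independent of $u$,

$$\mathbb E_{\theta_0}[e^{-\lambda\tau};\tau<\infty]\le C_0e^{-u}. \tag{11}$$

Put $g(x)=K(x,\theta_0)-\phi_n(x)$. Lemmas 2 and 3 give

$$c_n\int_{\mathcal X}e^{-ng}h\,dx\le1. \tag{12}$$

Near $U$, the function $g$ is uniformly Lipschitz and $h$ is bounded away from zero. Restricting (12) to a ball of radius $1/n$ shows that $ng\ge-C\log n$ on $U$.

Let $U'$ be the set of $x\in U$ such that $t\psi(x)\ge u$ for some $t\in\mathcal T$, and let $t(x)$ be the least such $t$. On $U$ we have $K(x,\theta_0)\ge I_*/2$, and on $\mathcal T$ we have $c_t\le Cc_n$. Summing a geometric series, the left side of (11) is at most

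$$\int_{U'}\sum_{t\in\mathcal T,\ t\ge t(x)}c_te^{-t(K(x,\theta_0)+\lambda)}h\,dx\le Cc_ne^{-u}\int_{U'}e^{-t(x)g(x)}h\,dx.$$

Where $ng\le2r\log n$, we have $|(t(x)-n)g|\le Cn^{-1/4}\log n\le1$. By (12), this part contributes at most $Ce^{-u}$. Elsewhere $e^{-t(x)g}\le n^{-r}$, and the contribution is at most $Cc_nn^{-r}e^{-u}$. This proves (11).

In the Bayesian formulation,

$$\mathbb E_{\theta_0}e^{-\lambda T^*}\le\sum_{k\ge1}e^{-\lambda(k-1)}C_0e^{-u}=C_0e^{-u}/\rho.$$

In the other two, let $\sigma$ have finite mean. The event $\{\sigma\ge k\}$ is independent of $\tau_k$, so

$$\mathbb P_{\theta_0}(T^*\le\sigma)\le\sum_{k\ge1}\mathbb P_{\theta_0}(\sigma\ge k,\ \tau_k<\infty)\le C_0e^{-u}\,\mathbb E_{\theta_0}\sigma.$$

A sufficiently large constant $B\ge0$ gives (1) or (2). ∎

### C. Proof of Theorem 2

**Upper bound.** Keep the notation above and fix $\theta\in\mathcal P_1$. Lemma 2 gives $n\,\mathbb E_\theta\psi(X_n)\ge D_n+\lambda n\ge u-B$. By Lemma 4 and (8),

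$$\mathbb E_\theta\min(\tau,n+w)\le n-w+\mathbb E_\theta S(u)+\sum_{t\in\mathcal T}\mathbb P_\theta(X_t\notin U)\le n+C.$$

Also $\psi(m_\theta)\ge u/n-Cn^{-1/2}$. Hence $\tau=\infty$ forces $|X_{n+w}-m_\theta|\ge cn^{-1/4}$, which has probability $O(n^{-2})$.

After a change at time $k$, apply $\tau$ to consecutive blocks of length $n+w$ starting at $k$. These attempts are i.i.d. and independent of $\mathcal F_{k-1}$, and $T^*$ stops no later than the first success. Therefore

$$\mathrm{WDD}(T^*)\le\frac{\mathbb E_\theta\min(\tau,n+w)}{\mathbb P_\theta(\tau<\infty)}\le n+C.$$

The Bayesian and Pollak delays are at most WDD.

**Lower bound.** Now let $n=N(b)-1$, so that $D_n+\lambda n<b$. Let $(\pi_0^*,\pi_1^*)$ solve (4) for this $n$, and put $\tilde\pi_i=(\pi_i^*+\nu_i)/2$. Let $\psi$ be $\lambda$ plus the function (5) formed with $\tilde\pi_0,\tilde\pi_1$. Define

$$Y_t=\log\big(p^t_{\tilde\pi_1}/p^t_{\tilde\pi_0}\big)+\lambda t,\qquad Y_0=0.$$

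For $x\in U$, the middle expression in (9) is convex in $t$ and is $O(\log n)$ on $[0,2n]$. Its slope on $[n-w,n+w]$ is therefore $O(n^{-1}\log n)$. Since $w\log n=o(n)$,

$$|Y_t-t\psi(X_t)|\le1\qquad\text{whenever }t\in\mathcal T\text{ and }X_t\in U. \tag{13}$$

**Lemma 5.** *Suppose $\theta\in\mathcal P_1$ satisfies $n\,\mathbb E_\theta\psi(X_n)\le b+B'$. Every almost surely finite, possibly randomized stopping time $\sigma\ge0$ satisfies*

$$\mathbb E_\theta\sigma\ge n-C-\frac4J\,\mathbb E_\theta(b-Y_\sigma)^+,$$

*where $C$ may depend on $B'$.*

*Proof.* Put $\delta=(b-Y_\sigma)^+$ and $J_\theta=M_1(m_\theta)-M_0(m_\theta)+\lambda$. By (3), $J_\theta\ge J$. By (9), $\psi(m_\theta)=J_\theta+O(n^{-1}\log n)$. The hypothesis then gives $b\ge nJ_\theta-C\sqrt n$.

Let $\mathcal G$ be the event $\max_{t\le2n}|Z_t|\le n^{2/3}$, which has probability $1-O(n^{-2})$. On it, $X_t\in U$ for all $t\in\mathcal T$. Let

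$$Q=\#\{j\ge1:L|Z_{\sigma+j}-Z_\sigma|>jJ/4\}.$$

The strong Markov property and (8) give $\mathbb E_\theta Q\le C\sum_jj^{-2}$. We show that on $\mathcal G$,

$$n-w+S(b)\le\sigma+1+4(\delta+1)/J+Q. \tag{14}$$

If $\sigma>n+w$, this is immediate from $S(b)\le2w+1$.

If $\sigma<n-w$, then (9) and the Lipschitz property of $M_1-M_0$ give $Y_\sigma\le\sigma J_\theta+Cn^{2/3}$. Hence

$$\delta\ge(n-\sigma)J-Cn^{2/3}\ge(n-\sigma)J/2.$$

It follows that $n+w+1-\sigma\le2(n-\sigma)\le4\delta/J$, which gives (14).

If $\sigma\in\mathcal T$, let $t=\sigma+j\in\mathcal T$ with $j\ge0$. Since $t(X_t-X_\sigma)=Z_t-Z_\sigma-jZ_\sigma/\sigma$,

$$t\psi(X_t)-\sigma\psi(X_\sigma)\ge j\Big(\psi(m_\theta)-\frac{2L|Z_\sigma|}\sigma\Big)-L|Z_t-Z_\sigma|\ge\frac{jJ}2-L|Z_t-Z_\sigma|.$$

By (13), $\sigma\psi(X_\sigma)\ge b-\delta-1$. Thus $t\psi(X_t)<b$ requires that either $j\le4(\delta+1)/J$ or $j$ is counted by $Q$. There are $\sigma-(n-w)$ elements of $\mathcal T$ before $\sigma$, so (14) follows.

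Take expectations in (14). Its left side is at most $2n$, so the complement of $\mathcal G$ costs $o(1)$. Lemma 4 gives $\mathbb E_\theta S(b)\ge w-C$. ∎

Let $T$ meet the false-alarm constraint and have finite worst-case delay. In each formulation we define an expected deficit $F(\theta)\ge0$ and show that

$$\int F\,d\pi_1^*\le C. \tag{15}$$

We use $\pi_1^*\le2\tilde\pi_1$ and the inequality $z^+\le H+e^{z-H}$, valid for $H\ge0$.

*Bayesian formulation.* Fix $\theta_0'\in\mathcal P_0$. Let $\sigma_k=(T-k+1)^+$, and let $Y^{(k)}$ be $Y$ computed from $\xi_k,\xi_{k+1},\ldots$. Under $\mathbb P_k^{\theta_0',\theta}$, the time $\sigma_k$ is a randomized stopping time for this sequence. Define

$$F(\theta)=\sum_k\rho(1-\rho)^{k-1}\,\mathbb E_k^{\theta_0',\theta}\big(b-Y^{(k)}_{\sigma_k}\big)^+,\qquad H_k=\sum_{i<k}\Big(\lambda+\max_{\theta_0\in\mathcal P_0}\log\frac{p_{\theta_0'}(\xi_i)}{p_{\theta_0}(\xi_i)}\Big).$$

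Then $H_k\ge0$ and $\mathbb EH_k\le Ck$.

Consider the density of the first $k-1+j$ observations under $\int\mathbb P_k^{\theta_0',\theta}\,d\tilde\pi_1$. After multiplication by $\exp(-H_k-Y_j^{(k)})$, it is at most $e^{-\lambda(k-1+j)}p_{\tilde\pi_0}^{k-1+j}$. Integrate over $\{\sigma_k=j\}$, where $T\le k-1+j$, and sum over $j\ge0$. By (1),

$$\int\mathbb E_k^{\theta_0',\theta}\exp\big(-H_k-Y^{(k)}_{\sigma_k}\big)\,d\tilde\pi_1\le\int\mathbb E_{\theta_0}e^{-\lambda T}\,d\tilde\pi_0\le e^{-b}.$$

So the $k$th deficit has $\pi_1^*$-average at most $Ck+2$, and (15) follows.

*Pollak's and Lorden's formulations.* Both delays are at least $\mathbb E_\theta T$. Let $F(\theta)=\mathbb E_\theta(b-Y_T)^+$, and define

$$\zeta_j=\inf\{t\ge2^j:X_t\notin U\},\qquad j_T=\min\{j\ge0:T\le\zeta_j\},\qquad H=j_T\log4.$$

The variable $H$ is $\mathcal F_T$-measurable. For $\theta\in\mathcal P_1$, (8) gives $\mathbb P_\theta(j_T>j)\le\mathbb P_\theta(\zeta_j<\infty)\le C2^{-j}$, so $\mathbb E_\theta H\le C$.

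The set $U$ is at positive distance from $\{m_{\theta_0}:\theta_0\in\mathcal P_0\}$, so (8) also gives $\mathbb E_{\theta_0}\zeta_j\le C2^j$. A change of measure and (2) yield

$$\int\mathbb E_\theta e^{-H-Y_T}\,d\tilde\pi_1=\int\mathbb E_{\theta_0}[4^{-j_T};T<\infty]\,d\tilde\pi_0\le\sum_{j\ge0}4^{-j}\,\frac{C2^j}\gamma\le Ce^{-b}.$$

This proves (15).

*Choice of $\theta$.* Put

$$F_0(\theta)=\mathbb E_\theta\log\big(p^n_{\tilde\pi_1}/p^n_{\pi_0^*}\big)-D_n+\log2.$$

Lemma 2 and $\tilde\pi_1\ge\pi_1^*/2$ give $F_0\ge0$. Moreover,

$$\int F_0\,d\pi_1^*=\log2-\mathrm{KL}(P^n_{\pi_1^*}\|P^n_{\tilde\pi_1})\le\log2.$$

Together with (15), this shows that some $\theta\in\mathcal P_1$ has $F_0(\theta)+F(\theta)\le C$. Since $\tilde\pi_0\ge\pi_0^*/2$,

$$n\,\mathbb E_\theta\psi(X_n)\le F_0(\theta)+D_n+\lambda n\le b+C.$$

Apply Lemma 5 to $T$, or in the Bayesian formulation to each $\sigma_k$ and average over $k$. The delay at $\theta$ is at least $n-C-4F(\theta)/J\ge N(b)-C'$. ∎

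### D. Proof of Theorem 3

By Lemma 1, (6) and Theorem 2, it suffices to show that $n^{-1/2}\sup_{\theta_1}\omega_n(\theta_1)\to W$.

For the lower limit, fix $\theta_1$ in a closest pair and restrict the maximum in $\omega_n$ to $\Delta=0$. Then apply the central limit theorem, with uniform integrability supplied by (8).

For the upper limit, take near-maximizers $\theta_1^{(n)}$ and pass to a subsequence along which the upper limit is approached and $\theta_1^{(n)}\to\theta_1$. By Lyapunov's central limit theorem and Skorokhod's representation, we may assume that $Z_n/\sqrt n\to G_{\theta_1}$ almost surely. Compactness of $\mathcal P_0$ and continuity of $\Delta\ge0$ give

$$\limsup_n\max_{\theta_0}\Big[\Big\langle\eta_{\theta_0},\frac{Z_n}{\sqrt n}\Big\rangle-\sqrt n\,\Delta(\theta_0,\theta_1^{(n)})\Big]\le\max_{\theta_0:\,\Delta(\theta_0,\theta_1)=0}\langle\eta_{\theta_0},G_{\theta_1}\rangle,$$

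where an empty maximum is $-\infty$. The maxima on the left are bounded above by the uniformly integrable variables $C|Z_n|/\sqrt n$. Fatou's lemma bounds the upper limit by $W$.

Finally, $G_{\theta_1}$ is nondegenerate and $\theta\mapsto\eta_\theta$ is injective. So the expected maximum is positive exactly when it is taken over at least two points. ∎

### E. Proof of Theorem 4

Part (b) was proved in Section IV. For part (a), it suffices to show that $R_n=O(1)$.

Let $\bar\theta_0(\theta_1)$ minimize $\Delta(\cdot,\theta_1)$ over $\mathcal P_0$, and let $\bar\theta_1(\theta_0)$ minimize $\Delta(\theta_0,\cdot)$ over $\mathcal P_1$. We first show that, for all pairs,

$$\Delta(\theta_0,\theta_1)\ge c|\theta_1-\bar\theta_1(\theta_0)|^2,\qquad\Delta(\theta_0,\theta_1)\ge c|\theta_0-\bar\theta_0(\theta_1)|^2. \tag{16}$$

The first bound holds because $\mathrm{KL}(\cdot\|\theta_0)$ is strongly convex on the convex set $\mathcal P_1$, uniformly in $\theta_0$.

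For the second, put $P=\Theta_0^{-1}$. The second derivative of $2\,\mathrm{KL}(\theta_1\|\cdot)$ at $\theta_0$ in a direction $(v,H)$ is

$$\operatorname{Tr}\big(PHPHP(2\Theta_1-\Theta_0)\big)+2\big|P^{1/2}\big(v-HP(\mu_0-\mu_1)\big)\big|^2.$$

This form is positive definite on the directions with $H=0$, which settles the case of a common pre-change covariance. It is positive definite on all directions when $\Theta_0\prec2\Theta_1$. The same region appears in [21].

In the remaining case, compactness gives $\epsilon>0$ such that $\Delta\le\epsilon$ implies $\Theta_0\preceq(2-\epsilon)\Theta_1$. If $\Delta(\theta_0,\theta_1)\le\epsilon$, this matrix inequality holds at both $\theta_0$ and $\bar\theta_0(\theta_1)$, hence on the segment between them. Strong convexity on that segment gives the bound. If $\Delta>\epsilon$, the bound follows from boundedness of $\mathcal P_0$. This proves (16).

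Now define $g=\sup_{\theta_1\in\mathcal P_1}g_{\theta_1}$, where, for a constant $A$,

$$g_{\theta_1}(x)=I_*+\langle\eta_{\theta_1}-\eta_{\bar\theta_0(\theta_1)},x-m_{\theta_1}\rangle-A|x-m_{\theta_1}|^2.$$

For every $\theta_1\in\mathcal P_1$, we have $n\,\mathbb E_{\theta_1}g(X_n)\ge nI_*-CA$.

Fix $\theta_0\in\mathcal P_0$. By (3),

$$g_{\theta_1}(x)=\ell_{\theta_1}(x)-\ell_{\theta_0}(x)-\Delta+\langle\eta_{\theta_0}-\eta_{\bar\theta_0(\theta_1)},x-m_{\theta_1}\rangle-A|x-m_{\theta_1}|^2.$$

By the second bound in (16), we can fix $A$ so that the inner product is always at most $\Delta/2+(A-1)|x-m_{\theta_1}|^2$.

Let $\mathcal S$ be a maximal $n^{-1/2}$-separated subset of $\mathcal P_1$, and take $\theta'\in\mathcal S$ within $n^{-1/2}$ of $\theta_1$. Again by (3), $\ell_{\theta_1}(x)\le\ell_{\theta'}(x)+C/n+|x-m_{\theta_1}|^2$. With the first bound in (16), these estimates give

$$g(x)\le\max_{\theta'\in\mathcal S}\big[\ell_{\theta'}(x)-\ell_{\theta_0}(x)-c|\theta'-\bar\theta_1(\theta_0)|^2\big]+C/n.$$

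Each likelihood ratio has mean one under $\mathbb P_{\theta_0}$, so

$$\mathbb E_{\theta_0}e^{ng(X_n)}\le C\sum_{\theta'\in\mathcal S}e^{-cn|\theta'-\bar\theta_1(\theta_0)|^2}\le C'.$$

The last step holds because a ball of radius $j/\sqrt n$ contains at most $(2j+1)^r$ points of $\mathcal S$. Applying (7) with $F=ng(X_n)$ gives $D_n\ge nI_*-C$. ∎

### F. Proofs of Remarks 2 and 3

*Remark 2.* After an affine change of the observations, assume $\theta_0=(0,I_d)$. Let a prior $\pi_1$ have barycenter $(\bar\mu,\bar\Theta)\in\mathcal P_1$, and let $\Sigma$ be the covariance of $\mu$ under $\pi_1$. Replacing $P^n_{\pi_1}$ by the Gaussian law with the same first two moments cannot increase its divergence from $P^n_{\theta_0}$. Writing $\kappa(\Theta)=\mathrm{KL}((0,\Theta)\|\theta_0)$, we obtain

$$\mathrm{KL}(P^n_{\pi_1}\|P^n_{\theta_0})\ge\tfrac n2|\bar\mu|^2+(n-1)\kappa(\bar\Theta)+\kappa(\bar\Theta+n\Sigma)\ge(n-1)I_*.\qquad∎$$

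*Remark 3.* Take $n=\lceil b\rceil$, and let $M\le Cn^r$ be the number of atoms of $\nu_0$. Draw $\vartheta\sim\nu_0$ once, before monitoring starts. Let $\tau$ be the first $t$ at which

$$p^t_{\nu_1}\Big/\max\{p^t_\theta:\theta\in\mathcal P_0,\ |\theta-\vartheta|\le1/n\}\ge M\gamma,$$

and put $T=\min_k(k-1+\tau_k)$.

With probability at least $1/M$, the guess $\vartheta$ is within $1/n$ of $\theta_0$. Given such a guess, the maximal inequality for likelihood ratios gives $\mathbb P_{\theta_0}(\tau<\infty)\le1/(M\gamma)$. The conditional ARL is then at least $M\gamma$, by the last step in the proof of Theorem 1. Hence the ARL is at least $\gamma$.

For every $\vartheta$ and $\theta_1$, the logarithm of the ratio is at least

$$\sum_{i\le t}\Big[\log\frac{p_{\theta_1}(\xi_i)}{p_\vartheta(\xi_i)}-\frac Cn\big(1+|s(\xi_i)|\big)\Big]-C\log n.$$

Under $\mathbb P_{\theta_1}$ the sum is a random walk with drift at least $I_*-C/n$. Its expected overshoot of any level is at most the second moment of a step divided by the drift (Lorden's inequality; see [24]). Wald's identity gives $\mathrm{WDD}(T)\le b/I_*+O(\log b)$. ∎
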